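\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\mn}[1]{\|#1\|_{\min}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\allowdisplaybreaks

\title{\bf Statistical Similarity of Product Quantum States:\\
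Approximation Schemes, and PSPACE-Hardness for Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical similarity of two quantum states is
$S(\rho,\sigma):=1-\frac12\|\rho-\sigma\|_1$, which is twice the least
probability of confusing them under equal priors. On $n$ sites it is often
exponentially small, and then only a multiplicative estimate is informative.
For product distributions such an estimate is given by a known FPTAS. We study
product quantum states, specified by their single-site density matrices. We give
a deterministic polynomial-time approximation scheme for their similarity and,
more generally, for the minimum error of identifying one of $k$ product states,
for every fixed $k$. For two states we also give a quantum algorithm whose
running time is polynomial in both the input length and the inverse accuracy.
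In contrast, we prove that the similarity between a product state and an equal
mixture of just \emph{two} product states is $\PSPACE$-hard to approximate within
a factor of $2^{n/10}$, for sites of dimension at most five and entries written
in binary. The same hardness holds on qubits, with all factors drawn from five
fixed states, if the mixture may have $O(n)$ components. Polynomial space
suffices for both problems.
\end{abstract}

\section{Introduction}

For positive semidefinite matrices $A$ and $B$ on the same space, define
\begin{equation}\label{eq:S}
S(A,B):=\min_{0\le T\le I}\big(\Tr AT+\Tr B(I-T)\big)
=\tfrac12\big(\Tr A+\Tr B-\|A-B\|_1\big).
\end{equation}
The minimum is attained by the projector onto the positive part of
$B-A$~\cite{Hel76}. For diagonal matrices, \eqref{eq:S} is the statistical
similarity $\sum_x\min(P(x),Q(x))$. Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan
and Vinodchandran~\cite{BGM25} gave an FPTAS for it when $P$ and $Q$ are product
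distributions. They proved $\mathsf{NP}$-hardness for Bayes nets of in-degree
two, and asked how far tractability extends.

We take up this question for quantum states. Independence of the sites no longer
leads directly to an algorithm. The classical FPTAS follows the distribution of
the likelihood ratio, one coordinate at a time. When the factors do not commute,
the optimal test is determined by the eigenvectors of the exponentially large
matrix $\rho-\sigma$, and these are in general entangled. With three or more
hypotheses there is no general closed formula, and the optimal error is the value
of a semidefinite program of exponential size~\cite{YKL75}. To our knowledge, the
best polynomial-time guarantee available from earlier work is a constant factor.

We show that for any fixed number of product states, the optimal error can be
computed in polynomial time to any fixed relative accuracy, however small the
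error is. We then show that tractability ends as soon as one hypothesis is a
mixture of two product states. The two results can be read on the same input.
Suppose that a system is prepared in one of three known product states. The least
probability of naming the wrong state has an approximation scheme. The least
probability of wrongly answering the question ``is it the third state?'' is
$\PSPACE$-hard to approximate, even within an exponential factor.

There is no such gap for distributions. The quantity
$S(\frac12P_1+\frac12P_2,Q)$ lies between the maximum and the sum of the two
numbers $S(\frac12P_i,Q)$, so the FPTAS of~\cite{BGM25} already determines it
within a constant factor.

\subsection{Motivating Applications}

Let the state $\rho_j$ occur with prior probability $\alpha_j$, and put
$A_j:=\alpha_j\rho_j$. A measurement is a family $E_1,\dots,E_k\ge0$ with
$\sum_jE_j=I$. The \emph{Bayes error} is
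\begin{equation}\label{eq:Err}
\Err(A_1,\dots,A_k):=\min_{E}\sum_{j=1}^k\Tr A_j(I-E_j),
\end{equation}
so that $\Err(A,B)=S(A,B)$. It is the benchmark for every quantum classifier or
receiver.

Product states arise when independent probes, not necessarily identical, are used
to detect a signal. They also arise when a codeword is sent through a memoryless
classical-quantum channel, in which case \eqref{eq:Err} is the optimal decoding
error of the code. Mixtures arise when a hypothesis contains a hidden parameter.
Our hardness result says that one hidden bit is enough to make the benchmark
intractable in the worst case.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the input model and collects basic tools.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:results}
states the theorems. The algorithms for two states are in Section~\ref{sec:two},
and the algorithm for $k$ states is in Section~\ref{sec:many}.
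Section~\ref{sec:hard} proves hardness, and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{app:grad} proves Claim~\ref{clm:grad}, which is used in
Section~\ref{sec:many}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten
$r$-norm. A \emph{product state} on $n$ sites is a tensor product of $n$ density
matrices. It is given by the list of its factors, whose entries have rational
real and imaginary parts written in binary. A \emph{weighted} product state is a
product state times a rational number in $[0,1]$. A mixture is given by its
components and their weights. All states in an instance act on the same sites,
whose dimensions are part of the input. The input length is $L$, and
$\varepsilon\in(0,1)$ is the accuracy parameter. To approximate $v$ \emph{within
a factor} $\alpha$ is to output a number in $[v/\alpha,\alpha v]$. By rescaling
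$\varepsilon$, relative error $O(\varepsilon)$ suffices for a factor
$1+\varepsilon$.

\begin{definition}
Let $A=\sum_xa_x\proj x$ and $B=\sum_yb_y\proj y$ be spectral decompositions, and
let $c_{xy}:=|\langle x|y\rangle|^2$. With the convention $0/0=0$, put
\[
H(A,B):=\sum_{x,y}c_{xy}\frac{a_xb_y}{a_x+b_y},\qquad
N(A,B):=\sum_{x,y}c_{xy}\min(a_x,b_y).
\]
\end{definition}

\begin{proposition}[\cite{NS09}; see also \cite{CL26}]\label{prop:NS}
We have $S\ge H\ge N/2$. If $\|A\|,\|B\|\le1$, then also $S(A,B)\ge\frac12\Tr AB$.
\end{proposition}

\begin{proof}
For a projector $T$, the objective in \eqref{eq:S} equals
$\sum_{x,y}\big(a_x|\bra xT\ket y|^2+b_y|\bra x(I-T)\ket y|^2\big)$. Now use
$a|u|^2+b|v|^2\ge\frac{ab}{a+b}|u+v|^2$. The other inequalities hold term by term.
\end{proof}

As in \cite{FLL24,BGM25}, we round to a geometric grid. Here the numbers that we
round are eigenvalues.

\begin{proposition}\label{prop:round}
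Given weighted product states $A_1,\dots,A_k$, in time $\poly(L/\varepsilon)$ we
can either certify that $\Err=0$, or replace them by tensor products with the
following properties, at a relative cost $O(\varepsilon)$ in $\Err$. Every factor
is positive definite and comes with an orthonormal eigenbasis. Its eigenvalues
have the form $(1+\varepsilon/n)^u$ for integers $|u|\le\poly(L/\varepsilon)$.
Moreover, $\|A_j\|\le2$ and $\Err\ge2^{-\poly(L)}$.
\end{proposition}

\begin{proof}
The numbers $\Tr A_iA_j$ factor over the sites. If they vanish for all $i\ne j$,
the supports are orthogonal and $\Err=0$. Otherwise, since $I-E_j\ge E_i$,
Proposition~\ref{prop:NS} gives $\Err\ge S(A_i,A_j)\ge2^{-\poly(L)}$ for some
$i\neq j$.

Replacing each $A_j$ by $A_j'$ changes $\Err$ by at most $\sum_j\|A_j-A_j'\|_1$.
We may therefore add $\varepsilon2^{-\poly(L)}I$ to each factor, and replace the
result by a sufficiently accurate numerical diagonalization. Now round the
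eigenvalues of each factor down to the grid. The new operator lies between
$e^{-\varepsilon}A_j$ and $A_j$, and \eqref{eq:Err} is monotone and homogeneous.
\end{proof}

Our algorithms begin with this step. Let $\Pi_{j,u}$ be the spectral projector of
$A_j$ for the eigenvalue $(1+\varepsilon/n)^u$. A \emph{word of length $r$} is a
product of $r$ such projectors.

\begin{proposition}\label{prop:words}
The traces of all words of length at most $r$ can be computed in time
$(L/\varepsilon)^{O(r)}$.
\end{proposition}

\begin{proof}
Let $P_{j,i}(z)$ be the $i$-th factor of $A_j$ with each eigenvalue
$(1+\varepsilon/n)^u$ replaced by $z^u$. Then
$\sum_uz^u\Pi_{j,u}=\bigotimes_iP_{j,i}(z)$. Hence
$\Tr(\Pi_{j_1,u_1}\cdots\Pi_{j_r,u_r})$ is the coefficient of
$z_1^{u_1}\cdots z_r^{u_r}$ in
\begin{equation}\label{eq:gen}
\prod_{i=1}^n\Tr\big(P_{j_1,i}(z_1)\cdots P_{j_r,i}(z_r)\big).
\end{equation}
All partial products have $(L/\varepsilon)^{O(r)}$ monomials, so we can multiply
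them out.
\end{proof}

The coefficients that we attach to words come from arithmetic operations and from
integrals over $(0,\infty)$ of rational functions. These functions are
$O(s^{-2})$, and their poles are known nonzero points of the imaginary axis.
Partial fractions evaluate such an integral in time polynomial in its description
and in the number of bits requested. As $\Err\ge2^{-\poly(L)}$, numerical errors
can be made negligible within the stated running times, and we do not track them.

\section{Related Work}\label{sec:related}

For product distributions, the total variation distance is $\#\mathsf P$-hard to
compute exactly~\cite{BGM23}, and therefore so is $S$. The distance has an
FPRAS~\cite{FGJW23} and an FPTAS~\cite{FLL24}, and the latter was adapted to
similarity in~\cite{BGM25}. Multiplicative approximations of the distance are now
also known for mixtures of product distributions~\cite{FFYZ26,BCFM26}.

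He, Myrisiotis, Nie and Wan~\cite{HMNW26} study multiplicative approximation of
the trace distance $1-S$ between product quantum states given by their factors.
As in the classical case, an estimate of $1-S$ does not resolve an exponentially
small $S$. For states given by circuits, additive estimation of the trace
distance is $\mathsf{QSZK}$-hard~\cite{Wat02}.

The work closest to our algorithms comes from quantum hypothesis testing. For
identical copies, the exponent of the Bayes error was determined
in~\cite{ACM07,NS09} for two states and in~\cite{Li16} for several. Cheng and
Liu~\cite{CL26} prove one-shot bounds. They bound the error for several states by
pairwise errors, and show that $S$ agrees with $H$, and so with $N$, up to a
universal constant. For product states, $N$ is the similarity of two product
distributions. Together with \cite{BGM25}, this gives a constant-factor
approximation for fixed $k$. Lemma~\ref{lem:series} below exhibits $H$ as the
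first term of a series for $S$ whose relative rate of convergence does not depend
on the states.

On the hardness side, Mosonyi, Szil\'agyi and Weiner~\cite{MSW22} showed that the
error exponents for a composite quantum hypothesis can be strictly worse than the
pairwise ones. Thus the classical argument for mixtures was already known to
fail. Our theorem gives a complexity obstruction to any substitute. It is also
known that succinct linear algebra at exponential precision is
$\PSPACE$-complete; see Fefferman and Lin~\cite{FL18}. The main new point in our
reduction is that a sum of two positive tensor products suffices.

\section{Our Results}\label{sec:results}

We begin with two states.

\begin{theorem}\label{thm:two}
For weighted product states $A$ and $B$, the similarity $S(A,B)$ can be
approximated within a factor $1+\varepsilon$
\begin{enumerate}
\item[(a)] by a deterministic classical algorithm in time
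$(L/\varepsilon)^{O(1/\varepsilon^2)}$;
\item[(b)] by a quantum algorithm in time $\poly(L,1/\varepsilon)$, with
probability at least $2/3$.
\end{enumerate}
\end{theorem}

The proof writes $S$ as an integral of a log-determinant in which the
contributions of $A$ alone and of $B$ alone cancel exactly. Every remaining term
is at most of the order of $S$ itself.

For more hypotheses we replace the series by an optimization procedure.

\begin{theorem}\label{thm:many}
There is a deterministic algorithm that approximates the Bayes error of $k$
weighted product states within a factor $1+\varepsilon$ in time
$L^{C(k,\varepsilon)}$, where $C(k,\varepsilon)$ depends only on $k$ and
$\varepsilon$.
\end{theorem}

The algorithm runs gradient descent on exponentially large matrices, stored as
linear combinations of words. The number of steps depends neither on the
dimension nor on the spread of the eigenvalues.

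Our last result shows that neither theorem extends to mixtures, unless $\PSPACE$
equals $\mathsf P$ or, for the quantum algorithm, $\mathsf{BQP}$.

\begin{theorem}\label{thm:hard}
Let $\sigma$ be a product state on $n$ sites. Approximating $S(\rho,\sigma)$
within a factor $2^{n/10}$ is $\PSPACE$-hard in each of the following cases.
\begin{enumerate}
\item[(a)] The state $\rho$ is the equal mixture of two product states, and every
site has dimension at most $5$.
\item[(b)] The state $\rho$ is a uniform mixture of at most $n$ product states of
qubits, and every factor in the instance is one of $\proj0$, $\proj1$, $\proj+$,
$\proj-$ and $I/2$.
\end{enumerate}
Conversely, the similarity of any two mixtures of product states can be
approximated within a factor $1+\varepsilon$ in space
$\poly(L,\log(1/\varepsilon))$.
\end{theorem}

Here $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Part (a) uses factors with exponentially
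small eigenvalues, as the binary input model of~\cite{BGM25} and of
Theorems~\ref{thm:two} and~\ref{thm:many} allows. Part (b) does not.

\section{Estimating the Similarity of Two Product States}\label{sec:two}

This section proves Theorem~\ref{thm:two}. For positive definite $A,B$ and $s>0$,
put
\[
X_s:=A(A-is)^{-1},\qquad Y_s:=B(B+is)^{-1},\qquad M_s:=X_sY_s,
\]
\[
T_r:=\frac1{\pi r}\int_0^\infty\operatorname{Re}\Tr M_s^r\,ds\qquad(r\ge1).
\]
The matrices $X_s$ and $Y_s$ are normal and have norm less than $1$.

\begin{lemma}\label{lem:series}
We have $S=\sum_{r\ge1}T_r$, where $T_1=H$ and $|T_r|\le N/(\sqrt2\,r^{3/2})$ for
$r\ge2$. Consequently,
\[
\Big|S-\sum_{r=1}^KT_r\Big|\le\sqrt{8/K}\;S\qquad\text{for every }K\ge1.
\]
\end{lemma}

\begin{proof}
We have $(A-is)(I-M_s)(B+is)=(A-is)(B+is)-AB=is(A-B-is)$. Taking determinants
gives
\[
2\ln|\det(I-M_s)|=\ln\det\Big(I+\frac{(A-B)^2}{s^2}\Big)
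-\ln\det\Big(I+\frac{A^2}{s^2}\Big)-\ln\det\Big(I+\frac{B^2}{s^2}\Big).
\]
We integrate this using $\int_0^\infty\ln(1+a^2/s^2)\,ds=\pi|a|$, the identity
behind Coulson's integral formula~\cite{Cou40}. By \eqref{eq:S},
\begin{equation}\label{eq:logdet}
S=-\frac1\pi\int_0^\infty\ln|\det(I-M_s)|\,ds
=\frac1\pi\int_0^\infty\sum_{r\ge1}\frac{\operatorname{Re}\Tr M_s^r}r\,ds.
\end{equation}
The first term is $H$, because
$\int_0^\infty\operatorname{Re}\frac{ab}{(a-is)(b+is)}\,ds=\frac{\pi ab}{a+b}$.

Let $r\ge2$. By normality, $M_s$ has the same singular values as $|X_s||Y_s|$.
The Araki--Lieb--Thirring inequality~\cite{Ara90} states that
$\Tr(GFG)^p\le\Tr G^pF^pG^p$ for $F,G\ge0$ and $p\ge1$. Write
$\mu_{xy}:=\min(a_x,b_y)$. H\"older's inequality, this inequality with $p=r/2$,
and Bernoulli's inequality give
\[
|\Tr M_s^r|\le\|M_s\|_r^r\le\Tr|X_s|^r|Y_s|^r
\le\sum_{x,y}\frac{c_{xy}}{(1+s^2/\mu_{xy}^2)^{r/2}}
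\le\sum_{x,y}\frac{c_{xy}}{1+rs^2/(2\mu_{xy}^2)}.
\]
The right-hand side has integral $\pi N/\sqrt{2r}$. This proves the bound on
$T_r$ and justifies exchanging the sum and the integral in \eqref{eq:logdet}.
Finally, $\sum_{r>K}r^{-3/2}\le2/\sqrt K$ and $N\le2S$.
\end{proof}

\subsection{The Classical Algorithm}

\paragraph{Algorithm Definition.}
Apply Proposition~\ref{prop:round} and set $K:=\lceil\varepsilon^{-2}\rceil$.
For each $r\le K$, expand $M_s^r$ into words of length $2r$ by using the spectral
decompositions of $X_s$ and $Y_s$. Integrate the coefficients, and obtain $T_r$
from the traces of the words. Output $T_1+\dots+T_K$.

\paragraph{Running Time and Correctness.}
By Proposition~\ref{prop:words}, the running time is $(L/\varepsilon)^{O(K)}$.
By Lemma~\ref{lem:series}, the relative error is $O(\varepsilon)$. This proves
part (a).

\subsection{The Quantum Algorithm}

\paragraph{Setting and Algorithm Definition.}
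We use the same rounding and the same $K$, and compute $T_1$ classically. For
$2\le r\le K$, put $g_r(s):=\Tr M_s^r$ and
\[
m(s):=\|M_s\|_2^2=\sum_{x,y}\frac{c_{xy}}{(1+s^2/a_x^2)(1+s^2/b_y^2)}.
\]
The function $m$ is decreasing, and $\int_0^\infty m\le\pi N/2$. It can be
computed classically from words of length two. Let $h:=\varepsilon/K$, and let
$\mu$ be the least eigenvalue of $A$ and $B$. Take the grid $s_t:=h\mu(1+h)^t$,
$t\ge0$, up to the first point beyond $2/h$. We estimate every $g_r(s_t)$ to
additive error $h\,m(s_t)$, and use $\sum_{t\ge1}(s_t-s_{t-1})g_r(s_t)$ in place
of $\int_0^\infty g_r$.

\paragraph{Running Time.}
The grid has $\poly(L/\varepsilon)$ points, so it suffices to describe one
estimate. For a nonzero matrix $Z$, let $\ket Z$ be the unit vector
$\sum_{p,q}Z_{pq}\ket p\ket q/\|Z\|_2$. Then
\begin{equation}\label{eq:amp}
g_r(s)/m(s)=\bra{M_s^\dagger}\,(M_s^{r-2}\otimes I)\,\ket{M_s}.
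\end{equation}
In the product basis $\ket x\ket{\bar y}$, the amplitudes of $\ket{M_s}$ are
\[
\frac1{\sqrt{m(s)}}\cdot\frac{a_x}{a_x-is}\cdot\frac{b_y}{b_y+is}
\prod_{j=1}^n\langle x_j|y_j\rangle .
\]
Fix a prefix $(x_1,y_1),\dots,(x_j,y_j)$. The sum of the squared moduli over all
its completions is computable in polynomial time from the two-variable product
\eqref{eq:gen} over the remaining sites. So we can prepare the moduli site by
site with controlled rotations~\cite{GR02}, then apply the phases, and finally
change basis at each site. The conditional probabilities are computed classically
to polynomially many bits, so a small $m(s)$ causes no overhead. The state
$\ket{M_s^\dagger}$ is prepared in the same way.

Each of $X_s$ and $Y_s$ is a contraction that is diagonal in a known product
basis, with efficiently computable entries. Rotating an ancilla qubit realizes it
as a block of a polynomial-size circuit. With a fresh ancilla for each factor,
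\eqref{eq:amp} becomes the all-zero amplitude of a circuit of size
$\poly(L/\varepsilon)$, up to an error of $h/2$ from finite precision. The
Hadamard test estimates this amplitude within $h/2$, with failure probability
$\gamma$, in $O(h^{-2}\log(1/\gamma))$ runs. An inverse polynomial $\gamma$ makes
all estimates correct together with probability at least $2/3$.

\paragraph{Correctness.}
We have $s\frac{d}{ds}M_s=(X_s-I)M_s+M_s(Y_s-I)$ and
$\|X_s-I\|,\|Y_s-I\|\le1$. Hence $|g_r(s)|\le m(s)$ and $|sg_r'(s)|\le2r\,m(s)$.
It follows that $|g_r(s)-g_r(s_t)|\le2rh\,m(s)$ on $[s_{t-1},s_t]$, so the
discretization costs at most $\pi rhN$. The two omitted ranges cost at most $hN$
each, because $m(s)\le N/\mu$ and $m(s)\le2N/s^2$. The estimation errors cost at
most $h\int m\le\pi hN/2$. Thus each $T_r$ is found within $2hN\le4hS$, and their
sum within $4\varepsilon S$. Lemma~\ref{lem:series} now gives part (b). \qed

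\section{Estimating the Bayes Error of Several Product States}\label{sec:many}

We turn to Theorem~\ref{thm:many}. Let $k\ge2$, and let $A_1,\dots,A_k$ be the
rounded operators, acting on $\cH$. We first express $\Err$ as a distance. We
then restrict the minimization to a set on which it is well conditioned.

\subsection{A Convex Formulation}

The Bures distance is the metric on positive semidefinite matrices given by
\[
d(F,G)^2=\Tr F+\Tr G-2\Tr(F^{1/2}GF^{1/2})^{1/2}
=\min\big\{\|R-R'\|_2^2: R^\dagger R=F,\ R'^\dagger R'=G\big\}.
\]
The minimum is over square matrices, and one may fix $R'=G^{1/2}$~\cite{BJL19}.

On $\cH^k=\cH\oplus\dots\oplus\cH$, let $D:=A_1\oplus\dots\oplus A_k$. Let $O$
have zero diagonal blocks and identity off-diagonal blocks, so that its
eigenvalues are $-1$ and $k-1$. We write matrices in the union of the eigenbases
of the $A_j$, and denote the eigenvalues of $D$ by $a_x$. For Hermitian
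$U,Z\ge-I$, define
\[
D_Z:=D^{1/2}(I+Z)D^{1/2},\qquad\beta(U,Z):=d(D_U,D_Z).
\]
We also use the norm $\mn Z^2:=\sum_{x,y}\min(a_x,a_y)|Z_{xy}|^2$, and we put
$\nu:=\mn O$.

\begin{lemma}\label{lem:lip}
Let $0<\eta\le1$. If $Z,Z'\ge-(1-\eta)I$, then
$\beta(Z,Z')\le\mn{Z-Z'}/\sqrt{2\eta}$. If $Z\ge-I$, then
$\beta((1-\eta)Z,Z)\le\sqrt{2\eta}\,\mn Z$.
\end{lemma}

\begin{proof}
Along a path of positive definite matrices $F$, let $K$ solve $FK+KF=\dot F$. The
equation $\dot R=RK$ preserves the relation $R^\dagger R=F$, and
$\|\dot R\|_2^2=\frac12\Tr\dot FK$. Suppose that $F\ge\eta D$. As an operator on
Hilbert--Schmidt space, $K\mapsto FK+KF$ is then at least $\eta$ times
$K\mapsto DK+KD$. Inverting this inequality gives, for $F=D_Z$,
\[
\|\dot R\|_2^2\le\frac1{2\eta}\sum_{x,y}\frac{a_xa_y}{a_x+a_y}|\dot Z_{xy}|^2
\le\frac{\mn{\dot Z}^2}{2\eta}.
\]
Integration along a segment proves the first claim. For the second, use
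$I+tZ\ge(1-t)I$ and $\int_{1-\eta}^1dt/\sqrt{2(1-t)}=\sqrt{2\eta}$.
\end{proof}

The link between state discrimination and the Bures distance is known; see, for
example,~\cite{SO13}. We need the following version.

\begin{lemma}\label{lem:bures}
Every block-diagonal $Z\ge-I$ satisfies $\beta(O,Z)^2\ge\Err$. If $E$ is an
optimal measurement and $Z^*:=\bigoplus_j(E_j-I)$, then $\beta(O,Z^*)^2=\Err$.
Moreover,
\[
\Tr D(Z^*)^2\le\Err\le2\nu^2\qquad\text{and}\qquad\nu^2\le2k^2\Err.
\]
\end{lemma}

\begin{proof}
The map $V:=[A_1^{1/2}\cdots A_k^{1/2}]:\cH^k\to\cH$ is onto, and
$V^\dagger V=D_O$. Choose $R$ with $R^\dagger R=D_O$ and
$\|R-D_Z^{1/2}\|_2=\beta(O,Z)$. Then $R=WV$ for an isometry $W:\cH\to\cH^k$.
Applying $W$ and measuring the block index is a measurement with error
$\sum_{i\ne j}\|R_{ij}\|_2^2$. This is at most $\beta(O,Z)^2$, since $D_Z^{1/2}$
is block diagonal.

Conversely, let $R_{ij}:=E_i^{1/2}A_j^{1/2}$, and let $R'$ be the block-diagonal
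part of $R$. Then $R^\dagger R=D_O$, $R'^\dagger R'=D_{Z^*}$ and
$\|R-R'\|_2^2=\Err$.

The bound on $\Tr D(Z^*)^2$ follows from $(I-E_j)^2\le I-E_j$.
Lemma~\ref{lem:lip} with $\eta=1$ gives $\Err\le\beta(O,0)^2\le2\nu^2$. Finally,
$\nu^2=\sum_{i\ne j}N(A_i,A_j)$ and $N(A_i,A_j)\le2S(A_i,A_j)\le2\Err$.
\end{proof}

Fix $\eta:=(\varepsilon/k)^2\le1/4$, $\ell:=\lceil\eta^{-2}\rceil$ and
$U:=(1-\eta)O$. We apply the shifting technique~\cite{HM85} to the spectrum of
$D$. An \emph{offset} $o\in\{0,\dots,\ell-1\}$ divides $(0,\infty)$ into the
\emph{windows} $[2^{o+\ell(j-1)},2^{o+\ell j})$, $j\in\mathbb Z$. Let
$\widehat D$ be $D$ with each eigenvalue raised to the upper end of its window, so
that $D\le\widehat D\le2^\ell D$. Let $\cP$ be the pinching that keeps $Z_{xy}$
when $x$ and $y$ lie in the same block and the same window, and zeroes all other
entries. Put
\[
\cV:=\{Z=Z^\dagger:\cP Z=Z\},\qquad\cC:=\{Z\in\cV:\|Z\|\le1-\eta\},\qquad
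f(Z):=\beta(U,Z)^2.
\]
We give $\cV$ the inner product $\Tr\widehat DZZ'$, with norm
$\|Z\|_w\ge\mn Z$.

\begin{lemma}\label{lem:window}
For every offset and every $Z\in\cC$, we have
$\sqrt{f(Z)}\ge\sqrt{\Err}-\sqrt{2\eta}\,\nu$. For some offset there is
$Z^\circ\in\cC$ with $\sqrt{f(Z^\circ)}\le\sqrt{\Err}+5\sqrt\eta\,\nu$ and
$\|Z^\circ\|_w^2\le2^{\ell+1}\nu^2$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:bures} and
$\beta(U,O)\le\sqrt{2\eta}\,\nu$.

If $q$ offsets separate $a_x<a_y$, then $(a_x,a_y]$ contains at least $q$ powers
of two, so $q\le a_y/a_x$. The average of $\mn{Z^*-\cP Z^*}^2$ over the offsets is
therefore at most
\[
\frac1\ell\sum_{x,y}\max(a_x,a_y)|Z^*_{xy}|^2\le\frac2\ell\Tr D(Z^*)^2
\le4\eta^2\nu^2.
\]
Take an offset that does at least as well as the average, and let
$Z^\circ:=(1-\eta)\cP Z^*\in\cC$. The triangle inequality along
$U,O,Z^*,(1-\eta)Z^*,Z^\circ$ and Lemma~\ref{lem:lip} give
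\[
\beta(U,Z^\circ)\le\sqrt{2\eta}\,\nu+\sqrt{\Err}+2\sqrt\eta\,\nu+\sqrt{2\eta}\,\nu.
\]
Also, $\|Z^\circ\|_w^2\le2^\ell\Tr D(Z^*)^2\le2^{\ell+1}\nu^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

Say that a block matrix has \emph{length at most $r$} if its blocks are given as
linear combinations of words of length at most $r$. Sums, products and $\cP$ can
be carried out on this representation. Lengths add under products, and $\cP$ adds
at most two. Traces are computed by Proposition~\ref{prop:words}.

Let $g(Z)\in\cV$ be the gradient of $f$ for the inner product of $\cV$, and put
$\lambda:=9k^4/\eta^2$. The next claim is proved in Appendix~\ref{app:grad}.

\begin{claim}\label{clm:grad}
On $\cC$, the Hessian of $f$ lies between $0$ and $\lambda$, and
$\|g(Z)\|\le\lambda/2$. For every $\delta>0$ there are maps
$\tilde g:\cC\to\cV$ and $\tilde f:\cC\to\mathbb R$ such that, at every
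$Z\in\cC$,
\[
\|g-\tilde g\|\le\delta\lambda,\qquad
\|g-\tilde g\|_w\le\delta\lambda(\nu+\|Z\|_w),\qquad
|f-\tilde f|\le\delta\lambda(\nu+\|Z\|_w)^2.
\]
If $Z$ has length at most $r$, then the length of $\tilde g(Z)$ is bounded in
terms of $r,k,\varepsilon,\delta$. When these four parameters are fixed,
$\tilde g(Z)$ and $\tilde f(Z)$ are computable in polynomial time.
\end{claim}

\paragraph{Setting and Algorithm Definition.}
Let $\tau:=\lceil\lambda2^\ell/\eta\rceil$ and
$\delta:=\eta/(\lambda3^{2\tau+1})$. Let $\clip(y)$ be the point of
$[-1+\eta,1-\eta]$ nearest to $y$. On $[-2,2]$, the function $\clip(y)/y$ is
Lipschitz and at least $1/4$. Approximate $\clip(y)/y-\delta/2$ within $\delta/2$
by a Bernstein polynomial, and multiply the result by $y$. This gives a
polynomial $p$ such that $p(y)$ lies between $0$ and $\clip(y)$, and
$|p(y)-\clip(y)|\le\delta|y|$, for $|y|\le2$. For each offset, the algorithm
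computes
\[
\tilde Z_0:=0,\qquad
\tilde Z_{t+1}:=p\big(\tilde Z_t-\tilde g(\tilde Z_t)/\lambda\big)
\qquad(0\le t<\tau).
\]
It outputs the least of the $\ell$ values $\tilde f(\tilde Z_\tau)$.

\paragraph{Running Time.}
The numbers $\ell,\tau,\delta$ and the polynomial $p$ depend only on $k$ and
$\varepsilon$. Hence all lengths are bounded in terms of $k$ and $\varepsilon$,
and the running time is $L^{C(k,\varepsilon)}$.

\paragraph{Correctness.}
We first consider the exact iteration $Z_0:=0$,
$Z_{t+1}:=\clip(Z_t-g(Z_t)/\lambda)$. Since $\widehat D$ is a scalar on each block
of $\cP$, clipping the eigenvalues is the nearest-point projection from $\cV$ onto
$\cC$. So this is projected gradient descent, and it satisfies the standard
inequality \cite[Lemma~2.3]{BT09}
\begin{equation}\label{eq:pgd}
f(Z_{t+1})-f(Z)\le\tfrac\lambda2\big(\|Z_t-Z\|_w^2-\|Z_{t+1}-Z\|_w^2\big)
\qquad(Z\in\cC).
\end{equation}
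Taking $Z=Z_t$ shows that $f(Z_t)$ does not increase. For the offset of
Lemma~\ref{lem:window}, summing \eqref{eq:pgd} with $Z=Z^\circ$ then gives
\begin{equation}\label{eq:conv}
f(Z_\tau)\le f(Z^\circ)+\lambda\|Z^\circ\|_w^2/(2\tau)\le f(Z^\circ)+\eta\nu^2.
\end{equation}

Now fix any offset. As $\|g(0)\|\le\lambda/2$, we have $Z_1=-g(0)/\lambda$. By
\eqref{eq:pgd} with $Z=0$ and Lemma~\ref{lem:lip},
$\frac\lambda2\|Z_1\|_w^2\le f(0)\le2\nu^2$, so $\|g(0)\|_w\le\lambda\nu$. By the
Hessian bound, the map $Z\mapsto Z-g(Z)/\lambda$ is nonexpansive on $\cC$ and $g$
is $\lambda$-Lipschitz. Therefore
\begin{equation}\label{eq:growth}
\|Z-g(Z)/\lambda\|_w\le\nu+\|Z\|_w,\qquad\|g(Z)\|_w\le\lambda(\nu+\|Z\|_w)
\qquad(Z\in\cC).
\end{equation}
If $\tilde Z_t\in\cC$, then the argument of $p$ has operator norm at most $2$ and
$w$-norm at most $2(\nu+\|\tilde Z_t\|_w)$. By induction, $\tilde Z_t\in\cC$ and
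$\nu+\|\tilde Z_t\|_w\le3^t\nu$. The same bound holds for $Z_t$.

The exact step is nonexpansive. In step $t$, replacing $g$ by $\tilde g$ costs at
most $\delta3^t\nu$, and replacing $\clip$ by $p$ costs at most $2\delta3^t\nu$.
Hence $\|\tilde Z_\tau-Z_\tau\|_w\le\delta3^{\tau+1}\nu$. By \eqref{eq:growth},
Claim~\ref{clm:grad} and the choice of $\delta$,
\[
|\tilde f(\tilde Z_\tau)-f(Z_\tau)|
\le\delta\lambda9^\tau\nu^2+\delta\lambda3^{2\tau+1}\nu^2\le2\eta\nu^2.
\]
Combine this with \eqref{eq:conv} and Lemma~\ref{lem:window}. Since
$\eta\nu^2\le2\varepsilon^2\Err$ by Lemma~\ref{lem:bures}, the output is
$(1\pm O(\varepsilon))\Err$. \qed

\section{\texorpdfstring{$\PSPACE$}{PSPACE}-hardness for Mixtures}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. Against an operator of rank one, similarity
is a least-squares problem up to a constant factor.

\begin{lemma}\label{lem:ls}
Let $A\ge0$, let $\psi$ be a unit vector, and put
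$h(A,\psi):=\min_\phi\big(\bra\phi A\ket\phi+\|\psi-\phi\|^2\big)$. Then
$h(A,\psi)\le S(A,\proj\psi)\le4h(A,\psi)$.
\end{lemma}

\begin{proof}
For the lower bound, take $\phi=T\psi$, where $T$ is the optimal projector in
\eqref{eq:S}, and use $\bra\psi TAT\ket\psi\le\Tr AT$. For the upper bound we may
assume $h\le1/4$, because $S\le1$. The minimizer then has $\|\phi\|\ge1/2$. The
projector onto $\phi$ has error at most
$\bra\phi A\ket\phi/\|\phi\|^2+\|\psi-\phi\|^2\le4h$.
\end{proof}

We will also use that $S$ is homogeneous, that it is additive over direct sums,
and that it vanishes when either argument is zero.

\subsection{Constraint Logic}

An instance of \emph{constraint logic} is a graph of maximum degree three with $m$
edges, whose orientations we identify with strings in $\{0,1\}^m$. Each vertex
imposes a condition on the directions of its incident edges. An orientation is
\emph{legal} if it meets all conditions. We are given a legal orientation
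$x^\circ$ and an edge $e^*$. The instance is \emph{positive} if some sequence of
single-edge reversals, starting at $x^\circ$ and passing only through legal
orientations, reverses $e^*$. Hearn and Demaine~\cite{HD05} proved that deciding
this is $\PSPACE$-complete. We may assume $m\ge5$.

A \emph{rule} assigns one of the vectors $\ket0$, $\ket1$, $\ket0-\ket1$ to each of
at most five coordinates. Its \emph{generators} are the product vectors obtained by
putting $\ket0$ or $\ket1$ in every other coordinate. We use the following
$M\le16m+1$ rules.
\begin{itemize}
\item Take an edge $e$, and an orientation of the adjacent edges under which both
ends of $e$ are satisfied for both directions of $e$. The corresponding \emph{move
rule} assigns this orientation to the adjacent edges and $\ket0-\ket1$ to $e$.
\item The \emph{goal rule} assigns $\ket{1-x^\circ_{e^*}}$ to $e^*$.
\end{itemize}
The generators of the move rules have the form $\ket x-\ket{x'}$, and they define
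a graph on $\{0,1\}^m$. The component $C$ of $x^\circ$ in this graph is the set of
reachable orientations. As in the span program for connectivity~\cite{KW93}, we
have two cases.
\begin{itemize}
\item[(P)] In a positive instance, $\ket{x^\circ}$ is a signed sum of at most $2^m$
distinct generators. To see this, telescope along a simple path to the goal.
\item[(N)] In a negative instance, $\sum_{x\in C}\ket x$ is orthogonal to every
generator.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:hard}(a)}

The idea is to list the generators, up to a small perturbation, as those columns of
an invertible product matrix that satisfy one linear equation $w(z)=\Omega$. One
product state then penalizes the columns with $w(z)>\Omega$, and the other penalizes
those with $w(z)<\Omega$.

\paragraph{The Sites.}
Use a data site $\mathbb C^5$ for each edge and a selector site $\mathbb C^2$ for
each rule. Let $n_0:=m+M$ and $\theta:=2^{-5n_0}$. Let $F_\theta$ be the tensor
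product of the matrices
\[
\begin{pmatrix}1&0&1&0&1\\0&1&0&1&-1\\0&0&\theta&0&0\\0&0&0&\theta&0\\
0&0&0&0&\theta\end{pmatrix}\ \text{on data sites},\qquad
\begin{pmatrix}1&1\\0&\theta\end{pmatrix}\ \text{on selector sites}.
\]
Let $F_0$ be the same product with $\theta$ replaced by $0$. Every factor has norm at
most $3$, so $\|F_0\|\le3^{n_0}$ and
$\|F_\theta-F_0\|\le n_0\theta3^{n_0-1}\le\theta4^{n_0}$. We embed
$(\mathbb C^2)^{\otimes m}$ by using the first two coordinates of each data site and
the first coordinate of each selector. Every vector $v$ in this subspace satisfies
$v^\dagger F_\theta=v^\dagger F_0$. Let $\psi:=\ket{x^\circ}$.

\paragraph{The Weights.}
Call the last three columns of a data site and the last column of a selector
\emph{active}. The other columns get weight $0$. Number the active data columns
$q=1,\dots,3m$, and give column $q$ the weight $\sum_{t=0}^5q^tb^t$, where
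$b:=(3m)^6$.

Adding the weights of at most $m$ such columns produces no carries in base $b$. So
the sum is less than $b^6$, and it determines the number of columns and the first
five power sums of their indices. If there are at most five columns, Newton's
identities show that the sum determines the columns.

At $\theta=0$, the active columns of a data site are $\ket0$, $\ket1$ and
$\ket0-\ket1$. Thus each rule $c$ corresponds to a set of at most five active data
columns. Let $\omega_c$ be their total weight. Put $\Omega:=2b^6$, and give the
active column of selector $c$ the weight $\Omega-\omega_c>\Omega/2$.

A column index $z$ of $F_\theta$ chooses one column at each site. Let $w(z)$ be the
sum of the chosen weights, and call $z$ \emph{balanced} if $w(z)=\Omega$. With no
active selector the weight is too small, and with two or more it is too large. Hence
$z$ is balanced exactly when one selector $c$ is active and the active data columns
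are those of $c$. It follows that \emph{the balanced columns of $F_0$ are exactly the
generators}.

\paragraph{The Operators.}
Define
\[
B_\pm:=\theta^2\,(F_\theta^{-1})^\dagger
\diag\big(\theta^{\pm4(w(z)-\Omega)}\big)F_\theta^{-1}.
\]
Since $w$ is a sum over the sites, $B_+$ and $B_-$ are tensor products of positive
definite matrices. The weights are polynomial in $m$, so the factors have rational
entries of polynomial bit length. Substituting $\phi=F_\theta\zeta$ gives
\begin{equation}\label{eq:pen}
h:=h(B_++B_-,\psi)
=\min_\zeta\Big(\sum_z\pi_z|\zeta_z|^2+\|\psi-F_\theta\zeta\|^2\Big),
\end{equation}
where $\pi_z=2\theta^2$ for balanced $z$, and $\pi_z\ge\theta^{-2}$ for all other $z$.

\paragraph{Case 1.}
Suppose that the instance is positive. By (P), there is $\zeta$ supported on
balanced indices with $F_0\zeta=\psi$ and $\|\zeta\|^2\le2^m$. Therefore
\[
h\le2^m\theta^2(2+16^{n_0})\le\theta^22^{6n_0}=2^{-4n_0}.
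\]

\paragraph{Case 2.}
Suppose that the instance is negative, and let $v:=\sum_{x\in C}\ket x$. Let $\zeta$
attain \eqref{eq:pen}, and let $\zeta'$ be its unbalanced part. By (N),
$v^\dagger F_\theta\zeta=v^\dagger F_0\zeta'$. Since $3^{n_0}\le\theta^{-1}$, we get
\[
1=v^\dagger\psi\le\|v\|\big(\|\psi-F_\theta\zeta\|+3^{n_0}\|\zeta'\|\big)
\le2^{m/2}\sqrt{2h}.
\]
Hence $h\ge2^{-m-1}\ge2^{-n_0}$.

\paragraph{Normalization.}
Let $t_\pm:=\Tr B_\pm$ and $\kappa:=1/(1+2t_++2t_-)$. These numbers are computable in
polynomial time. Add one site of dimension three, and define the product states
\[
\rho_\pm:=\frac{B_\pm}{t_\pm}\otimes\diag(2\kappa t_\pm,\,1-2\kappa t_\pm,\,0),
\qquad\sigma:=\proj\psi\otimes\diag(\kappa,\,0,\,1-\kappa).
\]
For $\rho:=(\rho_++\rho_-)/2$, only the first coordinate of the new site contributes,
so $S(\rho,\sigma)=\kappa\,S(B_++B_-,\proj\psi)$. By Lemma~\ref{lem:ls}, this is at
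most $\kappa2^{2-4n_0}$ in Case 1 and at least $\kappa2^{-n_0}$ in Case 2. There are
$n=n_0+1$ sites, and the ratio $2^{3n_0-2}$ exceeds $(2^{n/10})^2$. An approximation
within a factor $2^{n/10}$ therefore decides the instance. \qed

\subsection{Proof of Theorem~\ref{thm:hard}(b)}

Use $m$ data qubits and $q:=20m$ padding qubits. For each rule, take the projector
onto the span of its generators, tensored with $\proj{0^q}$. For each padding qubit,
take the projector that is $\proj{x^\circ}$ on the data, $\proj-$ on that qubit, and
$I$ elsewhere. Call these $M'\le37m$ projectors $P_c$, and put
\[
\rho_0:=\frac1{M'}\sum_c\frac{P_c}{\Tr P_c},\qquad
\psi:=\ket{x^\circ}\ket+^{\otimes q}.
\]
With $p:=64m$ further qubits, let $\rho:=\rho_0\otimes\proj{0^p}$ and
$\sigma:=\proj\psi\otimes(I/2)^{\otimes p}$. These states have the required form, with
$n=85m$, and $S(\rho,\sigma)=2^{-p}S(2^p\rho_0,\proj\psi)$. Write
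$h:=h(2^p\rho_0,\psi)$ and $K:=\{x^\circ\}\times\{0,1\}^q$.

\paragraph{Case 1.}
Suppose that the instance is positive. The move and padding projectors define a graph
on $\{0,1\}^{m+q}$. The form $\bra\phi\sum_cP_c\ket\phi$ contains the term
$\frac12|\phi_u-\phi_{u'}|^2$ for each edge $uu'$, and the term $|\phi_u|^2$ for each
goal string $u$ with zero padding. Every $u\in K$ has a simple path to such a string.
By Cauchy--Schwarz, $|\phi_u|^2\le2^{m+q+1}\bra\phi\sum_cP_c\ket\phi$. Hence
\[
|\langle\psi|\phi\rangle|^2\le\sum_{u\in K}|\phi_u|^2
\le M'2^{2m+3q+1}\bra\phi\rho_0\ket\phi\le2^p\bra\phi\rho_0\ket\phi,
\]
where we used $2M'\le4^m$. It follows that
$h\ge\min_\alpha(|\alpha|^2+|1-\alpha|^2)=1/2$.

\paragraph{Case 2.}
Suppose that the instance is negative. Let $\phi$ be $2^{-q/2}$ times the indicator
vector of $K\cup(C\times\{0^q\})$. Every $P_c$ annihilates $\phi$, so
$h\le\|\psi-\phi\|^2\le2^{m-q}=2^{-19m}$.

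\medskip
By Lemma~\ref{lem:ls}, the values of $S(\rho,\sigma)$ in the two cases are separated
by a factor of at least $2^{19m-3}>2^{17m}=(2^{n/10})^2$. \qed

\subsection{The Upper Bound}

Let $\rho$ and $\sigma$ be mixtures of product states. We can compute $\Tr\rho\sigma$
exactly in polynomial time. If it is zero, then $S=0$. Otherwise $S\ge2^{-\poly(L)}$
by Proposition~\ref{prop:NS}. So it suffices to find the eigenvalues of $\rho-\sigma$
to $\poly(L,\log(1/\varepsilon))$ bits. This matrix has dimension at most $2^L$, and
each entry is computable in polynomial time. Characteristic polynomials can be
computed in $\mathsf{NC}$~\cite{Csa76}, and so can approximations to all roots of a
real-rooted polynomial~\cite{BFKT88}. Both tasks therefore need only polylogarithmic
space~\cite{Bor77}, which here is $\poly(L,\log(1/\varepsilon))$. This completes the
proof of Theorem~\ref{thm:hard}. \qed

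\section{Conclusion}\label{sec:conclusion}

The Bayes error of a fixed number of product states can be approximated to any fixed
relative accuracy in polynomial time, although the optimal measurement may be
entangled across all sites. Merging two of three hypotheses makes even a very rough
estimate $\PSPACE$-hard.

Our classical schemes are not fully polynomial, and the exponent $C(k,\varepsilon)$ in
Theorem~\ref{thm:many} is far too large for practical use. We have not obtained a
fully polynomial quantum algorithm for $k\ge3$. It would also be interesting to know
whether mixtures of two product states remain hard on qubits, or when all factors are
well conditioned.

\begin{thebibliography}{HMNW26}\small

\bibitem[ACM+07]{ACM07} K.~Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan,
Ll.~Masanes, A.~Ac\'in, F.~Verstraete. Discriminating states: the quantum Chernoff
bound. \emph{Phys. Rev. Lett.} 98, 2007.

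\bibitem[Ara90]{Ara90} H.~Araki. On an inequality of Lieb and Thirring.
\emph{Lett. Math. Phys.} 19, 1990.

\bibitem[BCFM26]{BCFM26} A.~Bhattacharyya, G.~Cormode, Y.~Fu, K.~S.~Meel. Total
variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

\bibitem[BFKT88]{BFKT88} M.~Ben-Or, E.~Feig, D.~Kozen, P.~Tiwari. A fast parallel
algorithm for determining all roots of a polynomial with real roots.
\emph{SIAM J. Comput.} 17, 1988.

\bibitem[BGM+23]{BGM23} A.~Bhattacharyya, S.~Gayen, K.~S.~Meel, D.~Myrisiotis,
A.~Pavan, N.~V.~Vinodchandran. On approximating total variation distance.
\emph{IJCAI}, 2023.

\bibitem[BGM+25]{BGM25} A.~Bhattacharyya, S.~Gayen, K.~S.~Meel, D.~Myrisiotis,
A.~Pavan, N.~V.~Vinodchandran. Algorithms and hardness for estimating statistical
similarity. arXiv:2502.10527, 2025.

\bibitem[BJL19]{BJL19} R.~Bhatia, T.~Jain, Y.~Lim. On the Bures--Wasserstein distance
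between positive definite matrices. \emph{Expo. Math.} 37, 2019.

\bibitem[Bor77]{Bor77} A.~Borodin. On relating time and space to size and depth.
\emph{SIAM J. Comput.} 6, 1977.

\bibitem[BT09]{BT09} A.~Beck, M.~Teboulle. A fast iterative shrinkage-thresholding
algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.

\bibitem[CL26]{CL26} H.-C.~Cheng, P.-C.~Liu. Multiple quantum hypothesis testing:
one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246, 2026.

\bibitem[Cou40]{Cou40} C.~A.~Coulson. On the calculation of the energy in unsaturated
hydrocarbon molecules. \emph{Proc. Cambridge Philos. Soc.} 36, 1940.

\bibitem[Csa76]{Csa76} L.~Csanky. Fast parallel matrix inversion algorithms.
\emph{SIAM J. Comput.} 5, 1976.

\bibitem[FFYZ26]{FFYZ26} W.~Feng, Y.~Fu, M.~Yang, A.~Zhang. On computing total
variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

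\bibitem[FGJW23]{FGJW23} W.~Feng, H.~Guo, M.~Jerrum, J.~Wang. A simple polynomial-time
approximation algorithm for the total variation distance between two product
distributions. \emph{TheoretiCS} 2, 2023.

\bibitem[FL18]{FL18} B.~Fefferman, C.~Y.-Y.~Lin. A complete characterization of
unitary quantum space. \emph{ITCS}, 2018.

\bibitem[FLL24]{FLL24} W.~Feng, L.~Liu, T.~Liu. On deterministically approximating
total variation distance. \emph{SODA}, 2024.

\bibitem[GR02]{GR02} L.~Grover, T.~Rudolph. Creating superpositions that correspond to
efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.

\bibitem[HD05]{HD05} R.~A.~Hearn, E.~D.~Demaine. PSPACE-completeness of sliding-block
puzzles and other problems through the nondeterministic constraint logic model of
computation. \emph{Theoret. Comput. Sci.} 343, 2005.

\bibitem[Hel76]{Hel76} C.~W.~Helstrom. \emph{Quantum Detection and Estimation Theory}.
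Academic Press, 1976.

\bibitem[HM85]{HM85} D.~S.~Hochbaum, W.~Maass. Approximation schemes for covering and
packing problems in image processing and VLSI. \emph{J. ACM} 32, 1985.

\bibitem[HMNW26]{HMNW26} K.~He, D.~Myrisiotis, J.~Nie, Z.~Wan. Approximating the trace
distance between product quantum states. arXiv:2608.01841, 2026.

\bibitem[KW93]{KW93} M.~Karchmer, A.~Wigderson. On span programs.
\emph{Structure in Complexity Theory}, 1993.

\bibitem[Li16]{Li16} K.~Li. Discriminating quantum states: the multiple Chernoff
distance. \emph{Ann. Statist.} 44, 2016.

\bibitem[MSW22]{MSW22} M.~Mosonyi, Z.~Szil\'agyi, M.~Weiner. On the error exponents of
binary state discrimination with composite hypotheses.
\emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem[NS09]{NS09} M.~Nussbaum, A.~Szko\l a. The Chernoff lower bound for symmetric
quantum hypothesis testing. \emph{Ann. Statist.} 37, 2009.

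\bibitem[SO13]{SO13} D.~Spehner, M.~Orszag. Geometric quantum discord with Bures
distance. \emph{New J. Phys.} 15, 2013.

\bibitem[Wat02]{Wat02} J.~Watrous. Limits on the power of quantum statistical
zero-knowledge. \emph{FOCS}, 2002.

\bibitem[YKL75]{YKL75} H.~Yuen, R.~Kennedy, M.~Lax. Optimum testing of multiple
hypotheses in quantum detection theory. \emph{IEEE Trans. Inform. Theory} 21, 1975.

\end{thebibliography}

\appendix

\section{Proof of Claim~\ref{clm:grad}}\label{app:grad}

\paragraph{An Integral for the Gradient.}
We work on $\cH^k\oplus\cH^k$. For a Hermitian matrix $\Delta=\Delta_1\oplus\Delta_2$
with $\eta I\le I+\Delta\le kI$, let $\Phi(\Delta):=\beta(\Delta_1,\Delta_2)^2$. These
bounds imply $\|\Delta\|\le k$. They hold for $t(U\oplus Z)$ whenever $Z\in\cC$ and
$0\le t\le1$. Put
\[
\Gamma:=\begin{pmatrix}0&D^{-1}\\D^{-1}&0\end{pmatrix},\qquad
Q_s:=(I+is\Gamma)^{-1},\qquad R_s:=(I+\Delta+is\Gamma)^{-1}.
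\]
The matrix $Q_s$ is normal, and $|Q_s|=C_s\oplus C_s$ with $C_s:=D(D^2+s^2)^{-1/2}$.
Both diagonal blocks of $Q_s$ equal $C_s^2$, and $\frac2\pi\int_0^\infty C_s^2\,ds=D$.
The Hermitian part of $R_s^{-1}$ is at least $\eta I$, so $\|R_s\|\le1/\eta$. The
resolvent identity gives
\begin{equation}\label{eq:res}
R_s=Q_s-Q_s\Delta Q_s+Q_s\Delta R_s\Delta Q_s.
\end{equation}

The scalar integral used in Lemma~\ref{lem:series} shows that
\[
\Phi(\Delta)=\Tr D_{\Delta_1}+\Tr D_{\Delta_2}
-\frac2\pi\int_0^\infty\ln\det\big(I+D_{\Delta_1}D_{\Delta_2}/s^2\big)\,ds.
\]
Multiplying $I+\Delta+is\Gamma$ on both sides by $D^{1/2}\oplus D^{1/2}$ gives
\[
\det(I+\Delta+is\Gamma)=\det(s^2+D_{\Delta_1}D_{\Delta_2})/(\det D)^2.
\]
Hence the first and second derivatives of $\Phi$ in a direction
$\Delta'=\Delta_1'\oplus\Delta_2'$ are $\Tr G(\Delta)\Delta'$ and
$\frac2\pi\int_0^\infty\Tr(R_s\Delta')^2\,ds$, where
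\[
G(\Delta):=\frac2\pi\int_0^\infty(Q_s-R_s)\,ds.
\]
Differentiation under the integral is allowed, because the differentiated integrands
are locally uniformly $O(\min(1,s^{-2}))$. In particular,
$g(Z)=\widehat D^{-1}\cP[G(U\oplus Z)_{22}]$, where the subscript denotes the lower
right block.

\paragraph{The Bounds on $f$.}
The function $f$ is convex, since the trace of the square root is concave. By
\eqref{eq:res}, $R_s=|Q_s|^{1/2}W_s|Q_s|^{1/2}$ with
$\|W_s\|\le1+k+k^2/\eta\le\sqrt\lambda$. So the second derivative of $f$ in a direction
$Z'\in\cV$ is at most
\[
\lambda\cdot\frac2\pi\int_0^\infty\|C_s^{1/2}Z'C_s^{1/2}\|_2^2\,ds
\le\lambda\sum_{x,y}\max(a_x,a_y)|Z'_{xy}|^2\le\lambda\|Z'\|_w^2.
\]
On a window with upper end $a$, the matrix $C_s$ has norm at most $a/\sqrt{a^2+s^2}$.
Treating each block of $\cP$ separately, we get, for any continuous family $B_s$,
\begin{equation}\label{eq:op}
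\Big\|\widehat D^{-1}\cP\Big[\Big(\frac2\pi\int_0^\infty Q_sB_sQ_s\,ds\Big)_{22}\Big]
\Big\|\le\sup_s\|B_s\|.
\end{equation}
With $B_s=\Delta-\Delta R_s\Delta$, this gives $\|g(Z)\|\le k+k^2/\eta\le\lambda/2$.

\paragraph{The Approximations.}
Let $Q_s':=(kI+is\Gamma)^{-1}$. Since $\|Q_s'\|\le1/k$ and
$\|(k-1)I-\Delta\|\le k-\eta$, the series
\[
R_s=\sum_{j\ge0}Q_s'\big(((k-1)I-\Delta)Q_s'\big)^j
\]
converges geometrically with ratio $1-\eta/k$. Truncate it to a sum $\tilde R_s$ with
$\|R_s-\tilde R_s\|\le\delta$. The number of terms needed depends only on $k$, $\eta$
and $\delta$. Substitute \eqref{eq:res} into itself once, and replace the remaining
$R_s$ by $\tilde R_s$. This defines
\[
\tilde G(\Delta):=\frac2\pi\int_0^\infty\Big(Q_s\Delta Q_s
-Q_s\Delta\big(Q_s-Q_s\Delta Q_s+Q_s\Delta\tilde R_s\Delta Q_s\big)\Delta Q_s\Big)\,ds.
\]
For $\Delta=U\oplus Z$, set
\[
\tilde g(Z):=\widehat D^{-1}\cP[\tilde G(\Delta)_{22}],\qquad
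\tilde f(Z):=\int_0^1\Tr\tilde G(t\Delta)\Delta\,dt.
\]
On $Q_s$, $Q_s'$ and $\Delta$, taking the adjoint has the same effect as conjugating by
$I\oplus(-I)$. Every product in $\tilde G$ reads the same in both directions. So the
diagonal blocks of $\tilde G$ are Hermitian, which shows that $\tilde g(Z)\in\cV$ and
that $\tilde f(Z)$ is real.

The integrand of $\tilde G-G$ is
\[
(Q_s\Delta Q_s)\,\Delta(R_s-\tilde R_s)\Delta\,(Q_s\Delta Q_s).
\]
By \eqref{eq:op}, $\|g-\tilde g\|\le\delta k^4$. The trace norm of this integrand is at
most
\[
\delta k^2\|Q_s\Delta Q_s\|_2^2
=\delta k^2\big(\|C_s\Delta_1C_s\|_2^2+\|C_s\Delta_2C_s\|_2^2\big).
\]
Since $\frac2\pi\int_0^\infty(C_s)_{xx}^2(C_s)_{yy}^2\,ds\le\min(a_x,a_y)$, we obtain
\[
\|G(\Delta)-\tilde G(\Delta)\|_1\le\delta k^2\big(\mn{\Delta_1}^2+\mn{\Delta_2}^2\big).
\]
For $\Delta=t(U\oplus Z)$, the right-hand side is at most $\delta k^2(\nu+\|Z\|_w)^2$.
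Pinching and taking a block do not increase the trace norm, so
\[
\|g-\tilde g\|_w^2\le\|g-\tilde g\|\cdot\|G-\tilde G\|_1\le\delta^2k^6(\nu+\|Z\|_w)^2.
\]
Also, $\Phi(0)=0$ gives $f(Z)=\int_0^1\Tr G(t\Delta)\Delta\,dt$ for $\Delta=U\oplus Z$.
Hence $|f-\tilde f|\le\delta k^3(\nu+\|Z\|_w)^2$. As $k^4\le\lambda$, the three error
bounds of the claim follow.

\paragraph{Computation.}
The blocks of $Q_s$ and $Q_s'$ are linear combinations of the projectors $\Pi_{j,u}$.
Their coefficients are rational functions of $s$ that are $O(1/s)$, with poles at
$\pm ia_x$ or $\pm ika_x$. Every product in $\tilde G$ has a bounded number of factors,
at least two of which are $Q_s$. So if $Z$ has bounded length, then $\tilde G(t\Delta)$
expands into words of bounded length. Its coefficients are polynomials in $t$, obtained
from integrals of the kind described in Section~\ref{sec:prelim}. Since
$\widehat D^{-1}$ has length one, this yields $\tilde g(Z)$, and
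Proposition~\ref{prop:words} yields $\tilde f(Z)$. \qed

\end{document}
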